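# Tight Rates for Flexible Stochastic Multi-Agent ADMM on Smooth Problems: The Gain From More Agents Saturates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Flex-SADMM is a consensus ADMM in which $K$ agents use variance-reduced gradients with batch size $b$, and only some agents are active in each iteration. Its authors predict the rate $O(1/(rS))$ after $S$ stages when every agent updates $r$ times per stage. We determine the dependence on $r$, $b$ and $K$ for smooth, possibly nonconvex problems without a regularizer. The penalty is common and constant, and each stage consists of $r$ sweeps through the agents in any prescribed orders. With a tuned penalty, the time-averaged expected squared gradient at the consensus variable is $O(1/(\Gamma S))$, where
$$\Gamma=\min\{r,\ (r^2b)^{1/4},\ (rbK)^{1/3}\}.$$
This holds for all Hessian approximations bounded by the smoothness constant. Without Hessian approximation, a matching lower bound holds for every such schedule and every penalty. The gain is then linear in $r$ only up to $r=\sqrt b$, and more agents help only up to $K=(r^2/b)^{1/4}$. The saturation comes from a bias that averaging over agents does not remove. Under synchronous updates, it persists at the ends of the stages for every constant scalar Hessian approximation. It disappears if the agents linearize their losses at the consensus variable.

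**INDEX TERMS** Distributed optimization, ADMM, variance reduction, flexibility, lower bounds.

## I. INTRODUCTION

The stochastic variance reduced gradient (SVRG) method [2] works in stages. Each stage computes one full gradient at a snapshot and then takes many cheap steps, whose variance grows with the distance from the snapshot. Its efficiency depends on how much progress one stage can make. For nonconvex problems, [3, Theorem 7] obtains a mean squared gradient of order $1/((rb)^{1/3}S)$ after $S$ stages of $r$ steps with batch size $b$. There $rb$ is proportional to the sample size, and $b$ is at most of order $r^2$.

When data are spread over many agents, the alternating direction method of multipliers (ADMM) [4] is a standard tool. In [5], nonconvex consensus ADMM is analyzed under flexible schedules, in which agents may skip iterations.

Nonconvex combinations of SVRG and ADMM appear in [6] and [7]. The parameter condition of [6] forces the penalty to grow linearly with the stage length. The sharper analysis in [8] uses stages of length $n^{1/3}$ and batches of size $n^{2/3}$ for $n$ samples, so that $r=\sqrt b$. It reaches squared accuracy $\delta$ with $O(n+n^{2/3}/\delta)$ gradient evaluations. These results allow nonsmooth terms and control the full KKT residual, but they show no gain from averaging over agents. Other estimators and local training are studied in [8] and [9].

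Wu, Wang and Shi [1] combine SVRG, Hessian approximations and flexible schedules in Flex-SADMM. In their Section IV they state, without proof, that $r$ updates per agent and stage give the rate $O(1/(rS))$. They use this rate to interpret their experiments.

However, extra updates carry the agents further from their snapshots and so increase the noise. One may hope that the server averages this noise away, as if the batch size were $bK$. We therefore ask how much $r$ updates per stage really gain, and whether many agents can replace a large batch. We answer for smooth problems with a common constant penalty and stages made of $r$ sweeps. Our contributions are as follows.

- We prove that the speed-up in the time-averaged squared gradient is at least of order $\Gamma$. This holds for any prescribed sweep orders and any Hessian approximations bounded by the smoothness constant (Theorem 1). At a given batch size, $\Gamma$ grows without bound in $r$, beyond the value $\sqrt b$ reached in [8].
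- Without Hessian approximation, we prove that no schedule of sweeps and no penalty does better (Theorem 2). In particular, the speed-up is at most of order $(r^2b)^{1/4}$, however many agents there are. Under synchronous updates, the same cap holds at the ends of the stages for every constant scalar Hessian approximation (Theorem 3).
- We show that linearizing at the consensus variable, as in the proximal ADMM of [5], removes this cap (Theorem 4).

The term $(rbK)^{1/3}$ is what [3] suggests for a pooled batch. To our knowledge, the term $(r^2b)^{1/4}$ and the fact that the sweep orders affect only constants are new.

Our proofs borrow several ideas. We use a virtual iterate, as in [10], built from classical facts about products of stochastic matrices [11]. The main hard instance adapts the piecewise quadratics used to bias local SGD in [12], [13]. There the agents disperse during many local steps. Here they disperse in a single step, by an amount set by the algorithm's own progress. For very small penalties we fit a function to a prescribed trajectory, in the spirit of [14].

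## II. THE ALGORITHM

We consider
$$\min_{x\in\mathbb R^d}F(x)=\frac1K\sum_{k=1}^Kf_k(x),\qquad f_k=\frac1n\sum_{i=1}^nf_{k,i}.\tag{1}$$
This is the consensus problem of [1] with zero regularizer. An instance is *admissible* if every $\nabla f_{k,i}$ is $L$-Lipschitz and the starting point satisfies $F(x^0)-\inf F\le\Delta$. We assume neither convexity nor similarity between agents. The Euclidean norm is $|\cdot|$.

### A. SVRG STRATEGY AND SWEEPS

Agent $k$ holds a variable $x_k$, a multiplier $\lambda_k$ and a snapshot $\tilde x_k$. To update, it draws $b$ fresh independent uniform indices $i_1,\dots,i_b$ and forms
$$v_k=\frac1b\sum_{l=1}^b\big[\nabla f_{k,i_l}(x_k)-\nabla f_{k,i_l}(\tilde x_k)\big]+\nabla f_k(\tilde x_k).\tag{2}$$

A *sweep* is an ordered partition of the agents into blocks, with one block active per iteration. A *schedule* is a deterministic sequence of $N=rS$ sweeps, and the partition may change from sweep to sweep. This includes the cyclic arrangement of disjoint blocks in [1, Figure 1]. It also includes the *synchronous* schedule, which has one block per sweep. If the server is idle between two blocks of a sweep, we merge those blocks.

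### B. FLEX-SADMM

**Algorithm 1** (Flex-SADMM [1] with common penalty $\rho$)

1. Set $x_k=x^0$ and $\lambda_k=-\nabla f_k(x^0)$ for all $k$.
2. In each of $S$ stages, set $\tilde x_k\leftarrow x_k$, compute $\nabla f_k(\tilde x_k)$ for all $k$, and perform $r$ sweeps.
3. For each block of a sweep, the server sets $x_0\leftarrow\frac1K\sum_j(x_j+\lambda_j/\rho)$. Each agent $k$ in the block then forms $v_k$, chooses a symmetric matrix $B_k$, and sets
$$\begin{aligned}x_k&\leftarrow\arg\min_x\ \langle v_k+\lambda_k,x\rangle+\tfrac12\langle B_k(x-x_k),x-x_k\rangle+\tfrac\rho2|x-x_0|^2,\\ \lambda_k&\leftarrow\lambda_k+\rho(x_k-x_0).\end{aligned}$$

The Hessian approximation $B_k$ may depend on all samples drawn so far.

A superscript $t$ refers to sweep $t$, and $u_k^t$ is the value of $x_0$ that agent $k$ receives in that sweep. The experiments of [1] report the gradient norm. Accordingly, our measure is
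$$\mathcal G=\frac1{NK}\sum_{t=1}^N\sum_{k=1}^K\mathbb E|\nabla F(u_k^t)|^2.\tag{3}$$
For blocks of equal size, this is the average over all iterations.

### C. THE RECURSION OVER ONE SWEEP

Put $\eta=1/\rho$, $p=-\lambda$, $z=x-\eta p$ and $\xi_k^t=v_k^t-\nabla f_k(x_k^{t-1})$. Write $DX^t=X^t-X^{t-1}$. For $t\le0$, set $x_k^t=u_k^t=x^0$, $p_k^t=\nabla f_k(x^0)$ and $\xi_k^t=0$. With $\tilde t=r\lfloor(t-1)/r\rfloor$, the snapshot used in sweep $t$ is $x_k^{\tilde t}$. We call $t-\tilde t$ the *position* of sweep $t$.

Let $J$ be the $K\times K$ matrix with all entries $1/K$. Let $(W_t)_{kj}=1/K$ if the block of $j$ strictly precedes that of $k$ in sweep $t$, and $(W_t)_{kj}=0$ otherwise. These matrices act on the agent index. The optimality condition in step 3 and the server update give
$$p_k^t=\nabla f_k(x_k^{t-1})+\xi_k^t+B_k^tDx_k^t,\tag{4}$$
$$x_k^t=u_k^t-\eta Dp_k^t,\qquad u^t=W_tz^t+(J-W_t)z^{t-1}.\tag{5}$$

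Define
$$q^t=2p^t-p^{t-1},\quad a^t=W_tq^t+(J-W_t)q^{t-1},\quad R_t=(I-W_t)^{-1},\quad P_t=R_t(J-W_t).$$
Since $z^t=u^t-\eta q^t$, (5) implies
$$u^t=P_tu^{t-1}-\eta R_ta^t,\qquad z^t=P_tz^{t-1}-\eta R_tq^t.\tag{6}$$

Define row vectors $\pi^N=(1/K,\dots,1/K)$, $\pi^{t-1}=\pi^tP_t$ and $\omega^t=\pi^tR_t$. The virtual iterates $y^t=\pi^tu^t$ and $Y^t=\pi^tz^t$ satisfy
$$Dy^t=-\eta\,\omega^ta^t,\qquad DY^t=-\eta\,\omega^tq^t.\tag{7}$$
We have $y^0=x^0$, and we set $y^t=x^0$ for $t<0$.

## III. CONVERGENCE ANALYSIS

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Set $\theta=\eta L$ and
$$\theta_*=\Gamma/r=\min\{1,\ (b/r^2)^{1/4},\ (bK/r^2)^{1/3}\}.$$
For an array $X=(X_k^t)$ of random vectors, define the norms
$$\|X\|^2=\sum_{t=1}^N\frac1K\sum_k\mathbb E|X_k^t|^2,\qquad\|X\|_{\max}^2=\sum_{t=1}^N\max_k\mathbb E|X_k^t|^2.$$
Expressions such as $\|x^{t-1}-x^{\tilde t}\|$ denote the norm of the whole array. If $X$ vanishes for $t\le0$, then $\|X^{t-1}\|\le\|X\|$ and $\|X^{\tilde t}\|\le\sqrt r\|X\|$.

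We first show that every sweep mixes the agents well.

***Lemma 1:*** The matrix $R_t$ is nonnegative with row sums in $[1,3]$, and $P_t$ is row-stochastic. Each $\pi^t$ is a probability vector, and
$$\pi_k^t\le3/K,\qquad0\le\omega_k^t\le6/K,\qquad1\le\textstyle\sum_k\omega_k^t\le3.$$
Moreover, $P_t$ at least halves the diameter of any $K$-tuple in a normed space.

*Proof:* See Appendix A.

Let $\mathcal F_t$ be the history up to the end of sweep $t$. The next two lemmas hold for any square-integrable adapted noise satisfying
$$\mathbb E[\xi_k^t\mid\mathcal F_{t-1}]=0,\qquad\mathbb E\langle\xi_k^t,\xi_j^\tau\rangle=0\quad\text{for }(k,t)\ne(j,\tau).\tag{8}$$
The SVRG noise has this property. Put
$$\gamma=\|\nabla F(y^{t-1})\|,\quad\sigma=\|\xi\|,\quad\bar\sigma=\sigma/\sqrt K,\quad e_k^t=p_k^t-\xi_k^t-\nabla f_k(y^t),\quad\mathcal E=\|e\|.$$
The following lemma separates the noise, which averages over agents, from the error $e$, which need not.

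***Lemma 2:*** Assume (5) and (8), and let $\theta$ be below a small absolute constant. Then
$$\|u-y\|_{\max}+\|Dy\|\lesssim\eta(\gamma+\mathcal E+\bar\sigma),\tag{9}$$
$$\gamma^2\lesssim\rho\Delta+\mathcal E^2+\theta\bar\sigma^2,\tag{10}$$
$$\|y^t-y^{\tilde t}\|\lesssim\eta\big[r(\gamma+\mathcal E)+(\theta r+\sqrt r)\bar\sigma\big].\tag{11}$$

*Proof:* See Appendix B.

In Algorithm 1, each agent's own noise displaces the point at which it takes its next gradient. This contributes $\theta\sigma$ to $\mathcal E$, with no factor $1/\sqrt K$.

***Lemma 3:*** If in addition (4) holds and every $B_k^t$ has operator norm at most $L$, then
$$\gamma^2\lesssim\rho\Delta+(\theta^2+\theta/K)\sigma^2,\qquad\|\nabla F(u)\|\lesssim\gamma+\theta\sigma,\tag{12}$$
$$\|x^{t-1}-x^{\tilde t}\|\lesssim\eta\big[r\gamma+(\theta r+\sqrt r)\sigma\big].\tag{13}$$

*Proof:* See Appendix C.

***Theorem 1:*** There is an absolute constant $C_0$ with the following property. For every admissible instance, every schedule, all $B_k^t$ of operator norm at most $L$, and every $\rho\ge C_0Lr/\Gamma$, Algorithm 1 satisfies $\mathcal G\lesssim\rho\Delta/(rS)$. In particular, $\rho=C_0Lr/\Gamma$ gives
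$$\mathcal G\lesssim\frac{L\Delta}{\Gamma S}.$$

*Proof:* See Appendix D.

A larger bound on the Hessian approximations is covered by enlarging $L$.

We now turn to lower bounds. Let $n$ be even and write $x=(\alpha,\beta)\in\mathbb R^2$. Give every agent the components
$$f_{k,i}(\alpha,\beta)=\frac\mu2\alpha^2+\varphi(\beta)+(-1)^i\ell\alpha\beta,\qquad\varphi'(\beta)=\nu\Big(\beta+\frac{|\beta|}2\Big).\tag{14}$$
Start at $x^0=(\alpha_0,0)$ with $\alpha_0=\sqrt{2\Delta/\mu}$, and put $\varepsilon=\mu\alpha_0=\sqrt{2\mu\Delta}$. The instance is admissible for $0<\mu\le L/2$, $0<\nu\le L/3$ and $0\le\ell\le L/2$. The two coordinates of the noise are
$$\xi_k^{\alpha,t}=\ell s_k^t(\beta_k^{t-1}-\beta_k^{\tilde t}),\qquad\xi_k^{\beta,t}=\ell s_k^t(\alpha_k^{t-1}-\alpha_k^{\tilde t}),\tag{15}$$
where $s_k^t$ is the mean of $b$ independent uniform signs. We have $\mathbb Es^2=1/b$ and $\mathbb Es^4\le3/b^2$, so Hölder's inequality gives $\mathbb E|s|\ge1/\sqrt{3b}$.

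Progress in $\alpha$ thus creates noise in $\beta$, and the kink of $\varphi'$ turns that noise into a bias. The next lemma quantifies the progress.

***Lemma 4:*** Run Algorithm 1 on (14) with $B_k^t=0$ and $\eta\mu N\le1/200$. Then $\mathcal G\ge(0.9\varepsilon)^2$. If $t$ has position $j$, then $H_k^t=\mathbb E(\alpha_k^{\tilde t}-\alpha_k^{t-1})$ satisfies
$$0.7(j-1)-32\le\frac{H_k^t}{\eta\varepsilon}\le4(j-1)+32,$$
and $|DH_k^t|\le36\eta\varepsilon$ when $j\ge2$.

*Proof:* See Appendix E.

***Theorem 2:*** Let $B_k^t=0$ and let $n$ be even. For all $K,b,r,S$, every schedule and every $\rho>0$, there is an admissible instance of dimension at most two on which
$$\mathcal G\gtrsim\frac{L\Delta}{\Gamma S}.$$
If $\rho\ge L/16$, the agents can be taken identical and $F$ strongly convex.

*Proof:* See Appendix F.

A large proximal term is a natural way to damp the agents' noise. The next theorem shows that under synchronous updates it does not lift the cap $(r^2b)^{1/4}$.

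***Theorem 3:*** Use the synchronous schedule with $B_k^t=\psi I$, and let $n$ be even. For all $K,b,r,S$, every $\psi\ge0$ and every $\rho>0$, there is an admissible instance with the following property. The value of $x_0$ computed immediately after each of the $S$ stages satisfies
$$\mathbb E|\nabla F(x_0)|^2\gtrsim\frac{L\Delta}{S\min\{r,(r^2b)^{1/4}\}}.$$

*Proof:* See Appendix G.

## IV. THE EFFECT OF THE PARAMETERS

The parameters below are studied numerically in [1]. We describe their worst-case effect, which need not be visible on a particular dataset.

### A. THE IMPACT OF UPDATES AND BATCH SIZE

For $B_k^t=0$, Theorems 1 and 2 give three regimes, up to constants.

| Sweeps per stage | Speed-up $\Gamma$ | Penalty attaining it |
|---|---|---|
| $r\le\sqrt b$ | $r$ | $L$ |
| $\sqrt b\le r\le K^2\sqrt b$ | $r^{1/2}b^{1/4}$ | $Lr^{1/2}b^{-1/4}$ |
| $r\ge K^2\sqrt b$ | $(rbK)^{1/3}$ | $Lr^{2/3}(bK)^{-1/3}$ |

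The prediction $O(1/(rS))$, with a constant independent of $r$, therefore holds exactly when $r=O(\sqrt b)$. The number of agents available per iteration matters only through the number of sweeps that fit in a stage.

### B. THE IMPACT OF THE NUMBER OF AGENTS

Increasing $K$ improves $\Gamma$ only while $K<(r^2/b)^{1/4}$. The saturation remains when all parameters are tuned.

***Corollary 1:*** Let $B_k^t=0$ and let $n$ be even. Choose $r,b,S,\rho$ and the schedule to guarantee $\mathcal G\le\delta$ on all admissible instances. The least possible number of component gradient evaluations per agent is
$$\Theta\Big(n+\Big(\frac{n^{2/3}}{K^{1/3}}+\sqrt n\Big)\frac{L\Delta}\delta\Big).$$

*Proof:* A stage costs $n+2rb$ evaluations, and $\Theta(1+L\Delta/(\Gamma\delta))$ stages are necessary and sufficient. Since $\Gamma\le\min\{(rb)^{1/2},(rbK)^{1/3}\}$, we have $(n+2rb)/\Gamma\ge\max\{\sqrt n,n^{2/3}K^{-1/3}\}$. The choice $b=1$, $r=n$ attains the stated order. ∎

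### C. REMOVING THE SATURATION

***Theorem 4:*** Modify Algorithm 1 as follows. Take $B_k^t=0$ and evaluate (2) at the received point $u_k^t$ in place of $x_k$. Use as snapshot the last point $u_k^{\tilde t}$ received before the stage. Let $\Gamma'=\min\{r,(rbK)^{1/3}\}$ and $\rho=C_0Lr/\Gamma'$, with $C_0$ a large absolute constant. Then, for every admissible instance and every schedule,
$$\mathcal G\lesssim\frac{L\Delta}{\Gamma'S}.$$

*Proof:* See Appendix H.

The modification needs no extra gradients or messages. It removes the term $\sqrt n$ from the upper bound in Corollary 1 for $K\le n^2$.

## V. CONCLUSION

For smooth problems and stages of $r$ sweeps, Flex-SADMM without Hessian approximation has worst-case speed-up of order $\Gamma$, whatever the sweep orders. Hessian approximations bounded by $L$ preserve the upper bound. Many agents cannot replace a large batch, because each agent takes its gradient at a point displaced by its own noise.

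Our lower bounds concern the average (3) and, in Theorem 3, the ends of the stages. They do not cover other output rules or adaptive Hessian approximations. Nonsmooth regularizers and unequal update frequencies also remain open.

## APPENDIX

### A. PROOF OF LEMMA 1

Drop the index $t$ from the matrices, and write $j\prec k$ if the block of $j$ precedes that of $k$. The matrix $W$ is nilpotent, so $R=\sum_{i\ge0}W^i$. The $k$th row sum of $W^i$ is $K^{-i}$ times the number of chains $j_i\prec\dots\prec j_1\prec k$. This is at most $K^{-i}\binom Ki\le1/i!$, so the row sums of $R$ lie in $[1,3]$.

Entrywise, $0\le J-W\le J$. Also $(J-W)\mathbf1=(I-W)\mathbf1$. Hence $P$ is stochastic with entries at most $3/K$. This gives the claims on $\pi^t$ and $\sum_k\omega_k^t$. The identity $\omega^t=\pi^t+\omega^tW$ gives $\omega_k^t\le6/K$.

Let $M_j$ be the number of agents $i$ with $j\not\prec i$. We have $P\ge(I+W)(J-W)$. If $j\not\prec k$, this gives $P_{kj}\ge1/K$. If $j\prec k$, all $M_j$ of those agents precede $k$, so $P_{kj}\ge M_j/K^2$.

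Thus every row of $P$ dominates the vector $(M_j/K^2)_j$. This vector has sum at least $1/2$, because at most half of the ordered pairs satisfy $j\prec i$. The difference of two rows is therefore a difference of probability vectors multiplied by at most $1/2$. This proves the claim on diameters. ∎

### B. PROOF OF LEMMA 2

Let $A=\|a\|_{\max}$, and let $o_t$ be the diameter of $(u_k^t)_k$ in $L^2$. By (6) and Lemma 1, $o_0=0$ and
$$o_t\le\tfrac12o_{t-1}+6\eta\max_k(\mathbb E|a_k^t|^2)^{1/2}.\tag{B1}$$
Hence $\|u-y\|_{\max}\le12\eta A$. By (7), $\|Dy\|\le3\eta A$.

For fixed $k,t$, we have $a_k^t=\frac1K\sum_j(2p_j^{\tau_j}-p_j^{\tau_j-1})$ with deterministic $\tau_j\in\{t-1,t\}$. Substituting $p_j^\tau=\nabla f_j(y^\tau)+\xi_j^\tau+e_j^\tau$ gives
$$a_k^t=\nabla F(y^{t-1})+\zeta_k^t+w_k^t,\qquad\zeta_k^t=\frac1K\sum_j(2\xi_j^{\tau_j}-\xi_j^{\tau_j-1}),\tag{B2}$$
where
$$|w_k^t|\le2L|Dy^t|+L|Dy^{t-1}|+\frac1K\sum_j\big(2|e_j^t|+2|e_j^{t-1}|+|e_j^{t-2}|\big).$$
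Thus $\|w\|_{\max}\le9\theta A+5\mathcal E$, and (8) gives $\|\zeta\|_{\max}\le3\bar\sigma$. For $\theta\le1/18$ we obtain $A\lesssim\gamma+\mathcal E+\bar\sigma$, which proves (9).

By smoothness,
$$F(y^t)\le F(y^{t-1})+\langle\nabla F(y^{t-1}),Dy^t\rangle+\tfrac L2|Dy^t|^2.$$
Insert (7) and (B2). The vector $\zeta^t$ involves only the noise of sweeps $t-2,t-1,t$, so $\mathbb E\langle\nabla F(y^{t-3}),\omega^t\zeta^t\rangle=0$. In the noise term we may therefore replace $\nabla F(y^{t-1})$ by $\nabla F(y^{t-1})-\nabla F(y^{t-3})$, an array of norm at most $6\theta A$. Summing over $t$ and using Cauchy–Schwarz gives
$$\gamma^2\lesssim\rho\Delta+\gamma\|w\|_{\max}+\theta A\bar\sigma+\theta A^2\lesssim\rho\Delta+\gamma\mathcal E+\theta(\gamma^2+\mathcal E^2+\bar\sigma^2).$$
For small $\theta$, this implies (10).

Finally, $y^t-y^{\tilde t}=-\eta\sum_{\tau=\tilde t+1}^t\omega^\tau a^\tau$. Each sum has at most $r$ terms, and each $\tau$ occurs in at most $r$ sums. The gradient and $w$ parts of (B2) therefore contribute $\lesssim\eta r(\gamma+\|w\|_{\max})$. The vectors $\omega^\tau\zeta^\tau$ are orthogonal in $L^2$ when their indices differ by at least three, so they contribute $\lesssim\eta\sqrt r\,\bar\sigma$. This proves (11). ∎

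### C. PROOF OF LEMMA 3

Let $X=\|x-y\|$. By (4), $|e_k^t|\le L|x_k^t-y^t|+2L|Dx_k^t|$, so $\mathcal E\lesssim L(X+\|Dy\|)$. By (5),
$$X\le\|u-y\|+\eta\|Dp\|,\qquad\|Dp\|\le2\sigma+2\mathcal E+L\|Dy\|.$$
With (9), this gives $X+\|Dy\|\lesssim\eta(\gamma+\sigma+\mathcal E)$. For small $\theta$ we conclude that
$$\mathcal E\lesssim\theta(\gamma+\sigma),\qquad X+\|Dy\|+\|u-y\|\lesssim\eta(\gamma+\sigma).$$
Now (12) follows from (10) and from $\|\nabla F(u)\|\le\gamma+L\|u-y\|+L\|Dy\|$. For (13), use (11) and
$$\|x^{t-1}-x^{\tilde t}\|\le(1+\sqrt r)X+\|y^t-y^{\tilde t}\|.\qquad∎$$

### D. PROOF OF THEOREM 1

Put $c=1/C_0$, so that $\theta\le c\theta_*$. Over a finite horizon the iterates are bounded, so all norms are finite. By (2) and (13),
$$\sigma\le\frac L{\sqrt b}\|x^{t-1}-x^{\tilde t}\|\lesssim\frac{\theta r}{\sqrt b}\gamma+\frac{\theta^2r+\theta\sqrt r}{\sqrt b}\sigma.$$
Since $\theta\le c(b/r^2)^{1/4}$, the last fraction is at most $c^2+c$. For small $c$, it follows that $\sigma\lesssim\theta r\gamma/\sqrt b$. Hence
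$$\Big(\theta^2+\frac\theta K\Big)\sigma^2\lesssim\Big(\frac{\theta^4r^2}b+\frac{\theta^3r^2}{bK}\Big)\gamma^2\le2c^3\gamma^2.$$
For small $c$, (12) gives $\gamma^2\lesssim\rho\Delta$, and then $N\mathcal G=\|\nabla F(u)\|^2\lesssim\rho\Delta$. ∎

### E. PROOF OF LEMMA 4

All quantities here refer to the first coordinate, and $\mathbb Ep_k^\tau=\mu\mathbb E\alpha_k^{\tau-1}$. Suppose that $|\mathbb E\alpha_k^\tau-\alpha_0|\le\alpha_0/10$ for all $k$ and $\tau<t$. For $\tau\le t$ we then have $\mathbb Ep_k^\tau\in[0.9\varepsilon,1.1\varepsilon]$, and so $\mathbb Ea_k^\tau\in[0.7\varepsilon,1.3\varepsilon]$.

By (7), $-\mathbb EDy^\tau\in[0.7\eta\varepsilon,4\eta\varepsilon]$. The argument for (B1), applied to the means, gives $|\mathbb E(u_k^\tau-y^\tau)|\le15.6\eta\varepsilon$. By (5), $|\mathbb E(\alpha_k^\tau-y^\tau)|\le16\eta\varepsilon$.

Both $\mathbb E\alpha_k^t$ and $\mathbb Eu_k^t$ are therefore within $(4t+16)\eta\varepsilon\le20N\eta\mu\alpha_0\le\alpha_0/10$ of $\alpha_0$. This closes the induction. The bounds on $H$ follow from those on $\mathbb EDy$ and $\mathbb E(\alpha-y)$. Jensen's inequality gives $\mathcal G\ge(0.9\varepsilon)^2$. ∎

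### F. PROOF OF THEOREM 2

**Case 1: $\theta>16$.** Let $\varepsilon^2=L\Delta/24$, and run the algorithm from $x^0=0$ with all components equal to $-\varepsilon x$. Then $x_k^t=u_k^t\ge t\eta\varepsilon$ by (5) and (6). Put
$$Z_k=(-\infty,0]\cup\{u_k^1,\dots,u_k^N\},\qquad d_0=4\varepsilon/L,\qquad h_k(x)=\min\{1,\operatorname{dist}(x,Z_k)/d_0\}.$$
For $\kappa\in\{2,4\}$, give all components of agent $k$ the $L$-Lipschitz derivative $\varepsilon(\kappa h_k-1)$. It equals $-\varepsilon$ on $Z_k$, so both instances reproduce the same trajectory.

Since $d_0\le\eta\varepsilon/4$, the part of $[0,x]$ where $h_k<1$ has measure at most
$$d_0+2d_0\frac{x+d_0}{\eta\varepsilon}\le\frac{x+3d_0}2.$$
Hence $f_k(x)-f_k(0)\ge-6\varepsilon d_0=-\Delta$ for $x\ge0$. Also $f_k(x)\ge f_k(0)$ for $x<0$, so both instances are admissible.

Their objectives satisfy $2F_2'-F_4'=-\varepsilon$, so $(F_2')^2+(F_4')^2\ge\varepsilon^2/5$ everywhere. One of them has $\mathcal G\ge L\Delta/240$. This suffices because $\Gamma S\ge1$.

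**Case 2: $\theta\le16$.** Use (14) with $\mu=\min\{L/2,c_1/(\eta N)\}$. Here $c_1\le1/200$ is an absolute constant below the threshold in Lemmas 2 and 3. We will fix a small absolute constant $c_0$, and then a large one $C_2\ge1/c_0$.

If $\mu=L/2$ or $\theta\le C_2\theta_*$, take $\ell=0$ and $\nu=L/3$. Lemma 4 then gives $\mathcal G\gtrsim\mu\Delta\gtrsim L\Delta/(\Gamma S)$.

We may thus assume $\varepsilon^2=2c_1\Delta/(\eta N)$ and $C_2\theta_*<\theta\le16$. Since $\theta_*\ge r^{-2/3}$, a large $C_2$ ensures $r\ge4096$ and $\theta_*<1$. Choose
$$\nu=c_0L,\qquad\ell=c_0\theta_*/\eta,$$
and put
$$\vartheta=\eta\nu,\qquad\chi=\eta\ell/\sqrt b,\qquad\sigma_0=\chi r\varepsilon,\qquad m=\lceil1/\vartheta\rceil.$$
The instance is admissible. The definition of $\theta_*$ gives
$$\theta_*\le\vartheta\le16c_0,\qquad\chi^2r\le c_0^2\min\{1,\sqrt{\vartheta K}\},\qquad m\le2/\vartheta\le r/8.\tag{F1}$$

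From now on $u,p,q,z,Y$ denote second coordinates. Put
$$U=\|u\|,\qquad X=\|\beta\|,\qquad V=\eta\sigma_0\sqrt N.$$
In Steps 1 and 2, the hidden constants do not depend on $c_0$ or $C_2$.

*Step 1: The noise is close to an independent array.* Let $\hat\xi_k^t=-\ell H_k^ts_k^t$, with $\hat\xi^t=0$ for $t\le0$. These variables are independent, and $\eta\|\hat\xi\|\lesssim V$ by Lemma 4.

By linearity, the centered first coordinates $\hat\alpha=\alpha-\mathbb E\alpha$ obey (4) and (5) for the function $\mu\alpha^2/2$, started at $0$, with noise $\xi^\alpha$. Apply Lemma 3 to this system, with smoothness constant $\mu$, zero initial gap and $\eta\mu\le c_1/r$. By (12), its value of $\gamma$ is $\lesssim\|\xi^\alpha\|/\sqrt r$. Then (13) gives
$$\|\hat\alpha^{t-1}-\hat\alpha^{\tilde t}\|\lesssim\eta\sqrt r\|\xi^\alpha\|.$$
By (15), $\|\xi^\alpha\|\le2\ell\sqrt{r/b}\,X$ and $\xi^{\beta,t}-\hat\xi^t=\ell s^t(\hat\alpha^{t-1}-\hat\alpha^{\tilde t})$. Therefore
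$$\eta\|\xi^\beta-\hat\xi\|\lesssim\chi^2rX.\tag{F2}$$

We have $\beta=u-\eta Dp$ and $p^t=\varphi'(\beta^{t-1})+\xi^{\beta,t}$. So (F1) and (F2) give $\|\beta+\eta D\hat\xi\|\lesssim U+c_0X$. For small $c_0$, it follows that
$$X+\|z\|\lesssim U+V,\qquad\|\beta+\eta D\hat\xi\|+\|\mathbb Ez\|\lesssim U+c_0V.\tag{F3}$$
The last bound uses $\mathbb Ez=\mathbb Eu-\eta\mathbb Eq$ and $\eta\|\mathbb Eq\|\lesssim\vartheta X$. By Lemma 1, $\|Y\|\le3\|z\|$ and $\|\mathbb EY\|\le3\|\mathbb Ez\|$.

Let $\mathcal T$ be the set of sweeps with position greater than $3r/4$, so that $|\mathcal T|\ge N/4$. For $t\in\mathcal T$, (7) gives
$$Y^{t-m}-Y^t=\eta\sum_{\tau=t-m+1}^t\omega^\tau(2p^\tau-p^{\tau-1}).\tag{F4}$$
All sweeps $\tau\in[t-m-2,t]$ lie in the same stage and have position at least $r/2$. For them, Lemma 4 gives $H_k^\tau\ge r\eta\varepsilon/4$.

*Step 2: The bias moves the server.* Define
$$I_k^\tau=\mathbb E\varphi'(-\eta D\hat\xi_k^{\tau-1})=\tfrac\vartheta2\mathbb E|D\hat\xi_k^{\tau-1}|.$$
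By (F3), $\|\mathbb Ep-I\|\lesssim\nu(U+c_0V)$. For $\tau$ in the sum (F4), independence and Jensen's inequality give
$$\mathbb E|D\hat\xi_k^{\tau-1}|\ge\mathbb E|\hat\xi_k^{\tau-1}|\ge\sigma_0/7.$$
The $s_k^\tau$ are independent and identically distributed, and $|DH|\le36\eta\varepsilon$. Hence $\mathbb E|D\hat\xi_k^{\tau-1}|$ and $\mathbb E|D\hat\xi_k^{\tau-2}|$ differ by at most $72\sigma_0/r$. It follows that
$$2I_k^\tau-I_k^{\tau-1}\ge\vartheta\sigma_0/20.$$

Take expectations in (F4), and then the Euclidean norm over $t\in\mathcal T$. Since $\sum_k\omega_k^\tau\ge1$ and $m\vartheta\ge1$, the terms $I$ contribute at least $V/40$. Since $\omega_k^\tau\le6/K$, the terms $\mathbb Ep-I$ contribute $\lesssim m\vartheta(U+c_0V)\lesssim U+c_0V$. The left side is $\lesssim U+c_0V$ by (F3). Thus $V\lesssim U+c_0V$. We now fix $c_0$ small enough that
$$U\gtrsim V.\tag{F5}$$

*Step 3: The averaged noise moves the server.* Take the norm $(\sum_{t\in\mathcal T}\mathbb E|\cdot|^2)^{1/2}$ in (F4), and split
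$$p^\tau=\hat\xi^\tau+(\xi^{\beta,\tau}-\hat\xi^\tau)+\varphi'(\beta^{\tau-1}).$$

For each $t$, the first part gives $\eta$ times a linear combination of $K(m+1)$ independent centered variables. Each has variance at least $\sigma_0^2/16$. The coefficients sum to at least $m$, so their squares sum to at least $m/(2K)$. This part has norm $\gtrsim V\sqrt{m/K}$.

The second part consists of orthogonal terms with coefficients at most $12\eta/K$ in absolute value. By (F2) and (F1), its norm is $\lesssim\sqrt{m/K}\,\chi^2rX\lesssim X$. The third part has norm $\lesssim m\vartheta X\lesssim X$.

The left side of (F4) has norm $\lesssim\|z\|$. By (F3) and (F5), $V\sqrt{m/K}\lesssim U+V\lesssim U$.

*Step 4: Conclusion.* Steps 2 and 3 give $U^2\gtrsim V^2(1+1/(\vartheta K))$. Since $|\varphi'(\beta)|\ge\nu|\beta|/2$ and $\vartheta\ge\theta_*$,
$$\mathcal G\ge\frac{\nu^2U^2}{4N}\gtrsim\chi^2r^2\varepsilon^2\Big(\vartheta^2+\frac\vartheta K\Big)\gtrsim\frac{\varepsilon^2\vartheta}{\theta_*}\Big(\frac{\theta_*^4r^2}b+\frac{\theta_*^3r^2}{bK}\Big).$$
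As $\theta_*<1$, one of the two terms in the last bracket equals $1$. Finally, $\varepsilon^2\vartheta/\theta_*=2c_0c_1L\Delta/(\Gamma S)$. ∎

### G. PROOF OF THEOREM 3

Let $h=1/(\rho+\psi)$, and let bars denote averages over agents. All agents receive $u^t=\bar z^{t-1}$, and $u^{t+1}$ is the server's value after sweep $t$. Averaging (4) and (5) gives
$$\bar x^t=\bar x^{t-1}-h\bar v^t,\qquad u^{t+1}=\bar x^{t-1}-2h\bar v^t.\tag{G1}$$
If $hL\ge2$, take all components equal to $Lx^2/2$, with $L|x^0|^2/2=\Delta$. Then $|u^{t+1}|\ge|x^0|$ for all $t\ge1$, and the claim follows.

Otherwise, use (14) with $\mu=\min\{L/2,1/(4hN)\}$, $\nu=L/8$ and $\ell=L/2$. All agents have the same law. By (G1), $\mathbb E\alpha_k^\tau=(1-h\mu)^\tau\alpha_0\ge3\alpha_0/4$ for $\tau\le N$. The first coordinate of $\mathbb E\nabla F(u^{t+1})$ is at least $3\varepsilon/8$.

Given $\mathcal F_{\tau-1}$, the variable $\beta_k^\tau$ is a constant minus $h\xi_k^{\beta,\tau}$, and this noise is symmetric. If $\tau$ has position $j$, (15) therefore gives
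$$\mathbb E|\beta_k^\tau|\ge h\,\mathbb E|\xi_k^{\beta,\tau}|\gtrsim h^2L(j-1)\varepsilon/\sqrt b.$$
By (G1), the mean $m_\tau=\mathbb E\beta_k^\tau$ satisfies $m_0=0$ and
$$m_\tau=(1-h\nu)m_{\tau-1}-\tfrac{h\nu}2\mathbb E|\beta_k^{\tau-1}|\le0.$$

Let $t$ be the last sweep of a stage, and suppose that $r\ge8$ and $h\nu r\ge1$. Unroll this recursion and keep only the terms with position between $r/2$ and $r-2$. This gives $-m_{t-1}\gtrsim h^2Lr\varepsilon/\sqrt b$. Since $h\nu\le1/4$, (G1) shows that the second coordinate of $\mathbb Eu^{t+1}$ is at most $m_{t-1}/2$. Hence
$$\mathbb E|\nabla F(u^{t+1})|^2\gtrsim\varepsilon^2\big(1+(hL)^4r^2/b\big).$$
This also holds if $r<8$ or $h\nu r<1$, because the bracket is then bounded.

If $\mu=L/2$, then $\varepsilon^2=L\Delta$ and we are done. Otherwise $\varepsilon^2=\Delta/(2hN)$, and the claim follows from
$$\frac{1+(hL)^4r^2/b}{hL}\ge\max\{1/2,\ (r^2/b)^{1/4}\}.\qquad∎$$

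### H. PROOF OF THEOREM 4

Now $p_k^t=\nabla f_k(u_k^t)+\xi_k^t$, where $\xi_k^t$ is the error of the modified estimator. Relations (5) still hold. So does (8), because each batch is independent of the point at which it is used and of all other batches drawn so far. Lemma 2 therefore applies.

Here $\mathcal E\le L\|u-y\|$. For small $\theta$, (9) gives $\mathcal E\lesssim\theta(\gamma+\bar\sigma)$ and $\|u-y\|+\|Dy\|\lesssim\eta(\gamma+\bar\sigma)$. By (11),
$$\bar\sigma\le\frac L{\sqrt{bK}}\|u^t-u^{\tilde t}\|\lesssim\frac{\theta r}{\sqrt{bK}}\gamma+\frac{\theta^2r+\theta\sqrt r}{\sqrt{bK}}\bar\sigma.$$
With $c=1/C_0$, we have $\theta=c\min\{1,(bK/r^2)^{1/3}\}$, so the last fraction is at most $c^2+c$. Thus $\bar\sigma\lesssim\theta r\gamma/\sqrt{bK}$ and $\theta\bar\sigma^2\lesssim c^3\gamma^2$. For small $c$, (10) gives $\gamma^2\lesssim\rho\Delta$. Finally, $\|\nabla F(u)\|\lesssim\gamma+\theta\bar\sigma\lesssim\gamma$. ∎
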